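# A multi-term VPMHSS iteration method and the least storage of unconditionally convergent termwise splittings

Claude

*Autonomous unpublished manuscript*

**Abstract** The VPMHSS iteration of Zheng, Zeng and Zhang regroups a complex symmetric indefinite matrix into two real symmetric positive definite (SPD) terms with complex coefficients. It converges unconditionally while carrying one vector. We ask whether the regrouping can be avoided. We consider sums of $d\ge2$ SPD terms that need not commute, and stationary complex-linear iterations that use any fixed number of products and shifted solves, each with one term only. The constants of the iteration are independent of the matrices and of their order. We prove that unconditional convergence requires $d-1$ vectors to be carried from sweep to sweep. This number is attained with real SPD solves. A multi-term VPMHSS method uses $d$ solves per sweep when the coefficients lie in an open half-plane through the origin, and a second method uses $2d$ solves for every nonsingular system. For $d\ge3$, every nontrivial preconditioner built from the same operations can produce arbitrarily large eigenvalues, where nontrivial means nonsingular for at least one system.

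**Keywords** Complex symmetric linear system · PMHSS method · Unconditional convergence · Minimal lifting · Linear matrix pencil

## 1 Introduction

We are concerned with stationary iterations for the complex symmetric linear system

$$\mathscr Ax\equiv(c_1A_1+\dots+c_dA_d)x=b, \tag{1}$$

where $d\ge2$, the matrices $A_j\in\mathbb R^{n\times n}$ are symmetric positive definite (SPD), and the numbers $c_j=e^{i\varphi_j}$ are given. A standard example is the frequency response of a damped structure,

$$\mathscr A=K-\omega^2G+i\omega C_V+iC_H, \tag{2}$$

with stiffness matrix $K$, inertia matrix $G$ and damping matrices $C_V,C_H$. The real part $W=K-\omega^2G$ is in general indefinite, and the imaginary part $T=\omega C_V+C_H$ is SPD.

The MHSS and PMHSS methods of Bai, Benzi and Chen [3, 4] treat $W+iT$ by real SPD solves when both parts are positive definite. Zheng, Zeng and Zhang [17] extended this approach to indefinite $W$. They choose $\epsilon>0$ such that $M=W+\epsilon T$ is SPD, and write $\mathscr A=M+i\delta T$ with $\delta=1+i\epsilon$.

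**Method 1.1** *(The VPMHSS iteration method [17]) Given $\alpha>0$, an SPD matrix $V$ and $x_0\in\mathbb C^n$, solve for $k=0,1,\dots$*

$$\begin{cases}(\alpha V+M)x_{k+\frac12}=(\alpha V-i\delta T)x_k+b,\\ (\alpha V+|\delta|T)x_{k+1}=\big(\alpha V+i\frac{\bar\delta}{|\delta|}M\big)x_{k+\frac12}-i\frac{\bar\delta}{|\delta|}b.\end{cases}$$

This method converges for all $\alpha$ and $V$. It combines two ideas. A complex coefficient is replaced by its modulus in the matrix to be inverted, and the four matrices in (2) are assembled into two. Other methods for indefinite systems, such as [2, 11], also work with assembled matrices.

The first idea makes sense for any coefficient, so one may hope to apply it to each term separately. Then $\epsilon$ would not be needed, and each sub-system would keep the structure of its own term. *Is there an unconditionally convergent iteration like Method 1.1 that leaves the terms unassembled?* We make the question precise as follows.

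**Definition 1.1** A *termwise iteration with $m\ge1$ vectors* maps $z=(z_1,\dots,z_m)\in(\mathbb C^n)^m$ and $b$ to a new state and an approximate solution. It uses a fixed finite list of operations of three kinds:

- linear combinations with complex coefficients;
- products with $V$ or with one $A_j$;
- solves with one matrix $\alpha V+A_j$, where $\alpha\in\mathbb C\setminus(-\infty,0)$ may differ from solve to solve.

The list and its constants do not depend on $n$, on the matrices or on the sweep number. Temporary vectors within a sweep are not counted. Thus

$$z^{(k+1)}=Lz^{(k)}+Bb,\qquad x^{(k)}=Cz^{(k)}+Db. \tag{3}$$

The iteration *converges* if, for all $z^{(0)}$ and $b$, the sequence $z^{(k)}$ has a limit and $x^{(k)}\to\mathscr A^{-1}b$. It converges *unconditionally* if this holds for all $n$ and all SPD matrices $V,A_1,\dots,A_d$ with $\mathscr A$ nonsingular.

The definition covers parameter cycles, fixed numbers of inner stationary steps, and multistep methods. It also allows $L$ to have the eigenvalue $1$. Our main result is that **the least number of vectors of an unconditionally convergent termwise iteration is exactly $d-1$.** In particular, Method 1.1 has no one-vector analogue for three terms, however long the sweep.

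Difficulties with three noncommuting terms are known for particular schemes. The alternating direction method of Douglas [6] can diverge [14], and Douglas, Kellogg and Varga [7] obtained convergence by enlarging the system.

The closest general results concern set-valued monotone operators. Ryu [16] proved that no resolvent splitting for three operators works with one vector. Malitsky and Tam [12] proved the bound $d-1$ for *frugal* splittings, which evaluate each resolvent once. Frugal splittings with forward evaluations are treated in [1, 13].

These results show that a smaller fixed-point equation does not exist. That argument is not available for (1), since Richardson's iteration is a one-vector fixed-point equation for every $d$. The obstruction proved here is instability. To our knowledge it is the first bound of this kind for SPD matrices. For convergent splittings it also removes the frugality assumption from [12].

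Section 2 constructs two methods with $d-1$ vectors. Section 3 proves the lower bound and derives its consequences. Section 4 gives examples, and Section 5 concludes.

## 2 The multi-term VPMHSS iteration method

Suppose first that the $c_j$ lie in an open half-plane through the origin. After reordering the terms and multiplying (1) by a unimodular number, we have

$$0=\varphi_1\le\varphi_2\le\dots\le\varphi_d<\pi .$$

Choose $\alpha_2,\dots,\alpha_d>0$. Define $\alpha_1>0$, $\psi\in[0,\varphi_d]$ and the numbers $\theta_j,\gamma_j$ by

$$\alpha_1e^{i\psi}=\sum_{j=2}^d\alpha_jc_j,\qquad \theta_j=\varphi_j-\frac\psi2,\qquad \gamma_j=2\alpha_je^{i\psi/2}\cos\theta_j. \tag{4}$$

We require

$$\psi>2\varphi_d-\pi, \tag{5}$$

which means that $\cos\theta_j>0$ for all $j$. Condition (5) is automatic if $d=2$ or $\varphi_d\le\pi/2$. In general it holds once $\alpha_d$ is large relative to $\alpha_2,\dots,\alpha_{d-1}$. It does not involve the matrices.

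**Method 2.1** *(The multi-term VPMHSS iteration method) Given $z_2,\dots,z_d\in\mathbb C^n$, one sweep computes*

$$\begin{cases}(\alpha_1V+A_1)x=b+z_2+\dots+z_d,\\ (\alpha_jV+A_j)y_j=\bar c_j(\gamma_jVx-z_j),& j=2,\dots,d,\\ z_j^+=z_j+\gamma_jV(y_j-x),& j=2,\dots,d.\end{cases} \tag{6}$$

All $d$ coefficient matrices are real SPD, and the last $d-1$ solves are independent of each other.

**Remark 2.1** For $d=2$, $A_1=M$, $A_2=|\delta|T$ and $c_2=i\delta/|\delta|$, the substitution $z_2=(\alpha V-i\delta T)x_k$ turns (6) into Method 1.1. When all $c_j=1$, scheme (6) is a weighted Peaceman–Rachford iteration in the reduced product space of Campoy [5]. The first equation in (4) is a complex form of the reflection-free port condition for wave digital filters [8].

**Theorem 2.1** *Let $V,A_1,\dots,A_d$ be SPD and let (4) and (5) hold. Then the iteration matrix of Method 2.1 satisfies*

$$\rho(L)\le\sigma:=\max_{2\le j\le d}\ \max_{\mu\in Sp(V^{-1}A_j)}\sqrt{1-\frac{4\alpha_j\mu\cos^2\theta_j}{(\alpha_j+\mu)^2}}<1,$$

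*and the method converges to the solution of (1).*

*Proof* By a congruence with $V^{-1/2}$ we may take $V=I$. Put $g_j=\alpha_j\cos\theta_j>0$. By (4), $\sum_{j\ge2}g_j=\alpha_1\cos(\psi/2)$.

Let $b=0$ and $a_j=\gamma_jx-z_j$. The first equation of (6) gives

$$\sum_{j\ge2}\frac{\|a_j\|_2^2-\|z_j\|_2^2}{g_j}=4\alpha_1\cos\frac\psi2\,\|x\|_2^2-4\,\mathrm{Re}\Big(e^{-i\psi/2}x^*\sum_{j\ge2}z_j\Big)=-4\cos\frac\psi2\;x^*A_1x\le0 .$$

Since $\gamma_j\bar c_j=\alpha_j(1+e^{-2i\theta_j})$, the other equations give

$$z_j^+=\gamma_jy_j-a_j=(\alpha_je^{-2i\theta_j}I-A_j)(\alpha_jI+A_j)^{-1}a_j .$$

Hence $\|z_j^+\|_2\le\sigma\|a_j\|_2$. So $L$ has norm at most $\sigma$ with respect to $(\sum_j\|z_j\|_2^2/g_j)^{1/2}$.

For general $b$, the fixed point satisfies $y_j=x$, and therefore $z_j=(\gamma_j-\alpha_jc_j)x-c_jA_jx$. Since $\sum_{j\ge2}(\gamma_j-\alpha_jc_j)=\alpha_1$, the first equation of (6) becomes $\mathscr Ax=b$. □

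The coefficients in (2) do not lie in an open half-plane through the origin. For arbitrary coefficients we apply Landweber's iteration to a similar system. Normalize $c_1=1$ and put

$$R_j=(V+A_j)^{-1}V,\qquad N_j=\frac1{d-1}R_j-c_j(I-R_j).$$

**Method 2.2** *Given $z_2,\dots,z_d\in\mathbb C^n$, one sweep computes*

$$\begin{cases}(V+A_1)x=b+V(z_2+\dots+z_d),\\ r_j=N_jx-R_jz_j,& j=2,\dots,d,\\ z_j^+=z_j-d^{-2}\Big(R_1\sum_{l=2}^d\bar N_lr_l-R_jr_j\Big),& j=2,\dots,d.\end{cases}$$

After collecting terms, a sweep needs two solves with each matrix $V+A_j$.

**Theorem 2.2** *Method 2.2 converges for all SPD matrices $V,A_1,\dots,A_d$ for which $\mathscr A$ is nonsingular.*

*Proof* Write $r=Hz+f$, where $(Hz)_j=N_jR_1\sum_lz_l-R_jz_j$. In the $V$-inner product each $R_j$ is self-adjoint with spectrum in $(0,1)$. Thus $\|N_j\|\le1$ and $\|H\|\le(d-1)+1=d$. The update is $z^+=z-d^{-2}H^\dagger r$, where $H^\dagger$ is the adjoint in this inner product.

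The equation $r_j=0$ says that $z_j=x/(d-1)-c_jV^{-1}A_jx$. Summing over $j$, we see that $r=0$ implies $\mathscr Ax=b$. For $b=0$ this gives $x=0$ and $z=0$, so $H$ is nonsingular. Hence $L=I-d^{-2}H^\dagger H$ has its spectrum in $[0,1)$, and the limit satisfies $r=0$. □

**Remark 2.2** Method 2.2 shows that $d-1$ vectors always suffice. It is based on normal equations, and we do not claim that it is fast.

## 3 Spectral properties of termwise iterations

For a lower bound it is enough to take $V=I$. Fix nonempty open intervals $\mathcal I_1,\dots,\mathcal I_d\subset(0,\infty)$. A tuple of symmetric matrices $(A_1,\dots,A_d)$, of any order, is called *admissible* if $Sp(A_j)\subset\mathcal I_j$ for all $j$.

An iteration is called *robust in the $j$th term* if $\rho(L)$ stays bounded when $A_j$ is replaced by $A_j+tZ$ and $t\to+\infty$. This is required for every admissible tuple and every symmetric positive semidefinite $Z$ of rank at most two.

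**Theorem 3.1** *Suppose that a termwise iteration with $m$ vectors converges for every admissible tuple with $\mathscr A$ nonsingular. Then it is robust in at most $m+1$ of the terms.*

The plan of the proof is as follows. Let $J$ be the set of robust indices. The characteristic polynomial of $L$ remains finite when all $A_j$ with $j\in J$ become infinite. In that limit the division of the load $b$ among these terms is undetermined, which leaves $|J|-1$ free vectors. We show that each of them contributes to the multiplicity of the eigenvalue $1$. This last step uses determinants of all orders at once.

### 3.1 Two algebraic lemmas

Let $\mathbb F$ be $\mathbb C$ or the field $\mathbb C(\lambda)$ of rational functions. We regard a finite tuple $U=(U_\iota)$ of square matrices over $\mathbb F$ as a module over the algebra of noncommutative polynomials. Its *composition factors* are the irreducible diagonal blocks of a simultaneous block triangular form. For a tuple $X=(X_\iota)$ of square matrices of any order, put

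$$\Delta_U(X)=\det\Big(I+\sum_\iota U_\iota\otimes X_\iota\Big).$$

Then $\Delta_U$ is the product of the functions $\Delta_S$ over the composition factors $S$ of $U$. The next lemma is essentially due to Klep and Volčič [10]. We include the short proof.

**Lemma 3.1** *(a) For each noncommutative polynomial $w$ without constant term there is a tuple $X$ such that $\Delta_U(X)=\det(I-w(U))$ for all $U$. If $w$ has complex coefficients, then $X$ has complex entries.*

*(b) Let $S$ be a nonzero irreducible tuple. If $\Delta_S(X)=0$ implies $\Delta_U(X)=0$ for all tuples $X$ over $\mathbb F$, then $S$ is a composition factor of $U$.*

*Proof* (a) Form a directed graph with a root and, for each monomial of $w$, a separate cycle through the root that spells this monomial. Give the first edge of the cycle the coefficient of the monomial as its weight, and give the other edges weight $1$. Let $-X_\iota$ be the weighted adjacency matrix of the edges with letter $\iota$. In $I+\sum X_\iota\otimes U_\iota$, the vertices other than the root form a unit triangular block. Its Schur complement is $I-w(U)$.

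(b) Suppose that $S$ is not a composition factor. By the Jacobson density theorem, some polynomial $w$ equals $I$ on $S$, vanishes on all composition factors of $U$, and vanishes on the zero tuple of order one. Then $w$ has no constant term and $w(U)$ is nilpotent. Part (a) gives an $X$ with $\Delta_S(X)=0$ and $\Delta_U(X)=1$, a contradiction. □

Let $\mathcal O\subset\mathbb C(\lambda)$ be the ring of rational functions without a pole at $\lambda=1$. It is a principal ideal domain. The second lemma is a standard invariant lattice argument.

**Lemma 3.2** *Let $U$ be a direct sum of irreducible tuples over $\mathbb C(\lambda)$. If $\Delta_U(X)\in\mathcal O$ for all complex tuples $X$, then $U$ is similar to a tuple with entries in $\mathcal O$.*

*Proof* By Lemma 3.1(a), $\det(I-\tau w(U))\in\mathcal O$ for every nonempty word $w$ and every $\tau\in\mathbb C$. Interpolation in $\tau$ gives $\operatorname{tr}w(U)\in\mathcal O$.

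The unital algebra generated by $U$ is semisimple. Its trace form is nondegenerate, because in characteristic zero the radical of this form is a nil ideal. Choose a basis of the algebra consisting of words. Every word then has coordinates in $\mathcal O$ with respect to the dual basis. Hence the $\mathcal O$-span of all words, including $I$, is finitely generated.

Apply this span to the coordinate vectors. The result generates a $U$-invariant, finitely generated, torsion-free $\mathcal O$-module of full rank. This module is free, and any basis of it gives the required similarity. □

### 3.2 The characteristic polynomial of the iteration matrix

We now assume the hypothesis of Theorem 3.1, and begin with two reductions.

First, the matrices in (3) are defined for all complex $A_j$ for which the required inverses exist. They respect direct sums and simultaneous similarity. The real form of a Hermitian matrix $H$ is symmetric, and a fixed unitary matrix transforms it into $H\oplus\bar H$. Therefore convergence and robustness also hold for Hermitian tuples with spectra in the $\mathcal I_j$, with $Z=vv^*$ in the definition of robustness.

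Second, the proof does not use $|c_j|=1$. Moving a positive factor from $A_1$ to $c_1$ changes only $\mathcal I_1$ and the constants of the iteration. So we may assume that $s=c_1+\dots+c_d\ne0$.

We use $R_j=(I+A_j)^{-1}$ as variables and write $R=(R_1,\dots,R_d)$. A product $v=A_ju$ and a solve $(\alpha I+A_j)v=u$ become, respectively,

$$R_jv=(I-R_j)u,\qquad \big(I+(\alpha-1)R_j\big)v=R_ju. \tag{7}$$

Let $\Omega_n$ be the set of complex tuples $R$ of order $n$ for which all $R_j$, and all matrices $I+(\alpha-1)R_j$ occurring in the sweep, are nonsingular.

Let $e_n$ be the multiplicity of $\lambda=1$ as a root of $\det(\lambda I-L)$ when the entries of $R$ are indeterminates. By a theorem of Amitsur [15, Section 3.2], such generic matrices lie, together with the complex scalars, in a division subring of the $n\times n$ matrices over the field of rational functions of their entries. The blocks of $(I-L)^{mn}$ belong to this subring. Block Gaussian elimination shows that its nullity $e_n$ is a multiple of $n$. Hence

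$$e=\min_n e_n/n$$

is an integer, attained at some order $n_0$. If $\rho(L)<1$ for some tuple, then simply $e=0$. Put

$$\chi(\lambda,R)=\frac{\det(\lambda I-L)}{(\lambda-1)^{en}},\qquad \Omega_n'=\{R\in\Omega_n:\ \chi(1,R)\ne0\}.$$

Then $\chi$ is a monic polynomial in $\lambda$ of degree $(m-e)n$, and $\Omega'_{n_0}$ is nonempty.

**Lemma 3.3** *The matrix $\mathscr A$ is nonsingular at every point of $\Omega_n'$.*

*Proof* If $\Omega_n'$ is nonempty, it is the complement of an algebraic hypersurface and hence connected. On this set the eigenvalue $1$ of $L$ has constant algebraic multiplicity. So its spectral projector $\Pi$ is holomorphic there, and $I-L+\Pi$ is nonsingular.

Suppose that the iteration converges at $R\in\Omega_n'$. Then $L^k\to\Pi$ and $\Pi B=0$, and the limit from $z^{(0)}=0$ is $(I-L+\Pi)^{-1}Bb$. Thus

$$\mathscr A\big[D+C(I-L+\Pi)^{-1}B\big]=I. \tag{8}$$

The Hermitian tuples are a real form of the space of complex tuples. Hence a nonzero polynomial cannot vanish on an open set of them, and (8) holds on a nonempty open set of Hermitian tuples in $\Omega_n'$. By the identity theorem, (8) holds on all of $\Omega_n'$. □

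Let $k_j$ be the number of products with $A_j$ in one sweep. Define

$$q(R)=\prod_{\text{solves}}\det\big(I+(\alpha-1)R_j\big)\prod_{j\notin J}(\det R_j)^{k_j},\qquad h(\lambda,R)=q(R)\,\chi(\lambda,R).$$

Set $b=0$, write down (7) for every product and solve, and append the equations $\lambda z-z^+=0$. This is a square system for the outputs $v$ and the state $z$. Its matrix is a *pencil*

$$\mathcal P(\lambda,R)=P_0(\lambda)\otimes I+\sum_jP_j\otimes R_j .$$

The block belonging to the outputs is block triangular, and its Schur complement is $\lambda I-L$. Consequently

$$\det\mathcal P(\lambda,R)=(\lambda-1)^{en}\,h(\lambda,R)\prod_{j\in J}(\det R_j)^{k_j}. \tag{9}$$

**Lemma 3.4** *For every $n$, the function $h$ is a polynomial in $\lambda$ and the entries of $R$.*

*Proof* By (9), each coefficient of $h$ with respect to $\lambda$ has the form $g(R)/\prod_{j\in J}(\det R_j)^{l_j}$ in lowest terms, with $g$ a polynomial. Suppose that $l_j>0$ for some $j\in J$.

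Take a Hermitian admissible tuple and an eigenvector $v$ of $A_j$. Replace $A_j$ by $A_j+tvv^*$ and let $t\to\infty$. By robustness the coefficients of $\chi$ stay bounded. So does $q$, while $\det R_j\to0$. Hence $g$ vanishes at the limit tuple.

These limits include all tuples in which $R_j=\Gamma\Gamma^*$, with $\Gamma$ in a nonempty open subset of $\mathbb C^{n\times(n-1)}$, and the other matrices range over open sets of Hermitian matrices. For $n=1$ this means $R_j=0$. A polynomial in $\Gamma$ and $\bar\Gamma$ that vanishes on an open set is zero. Therefore $g$ vanishes whenever $R_j=\Gamma\Gamma'$, for arbitrary complex factors of these sizes and arbitrary other matrices. That is, $g$ vanishes wherever $\det R_j=0$. The determinant is irreducible, so it divides $g$, a contradiction. □

### 3.3 Proof of Theorem 3.1

We may assume that $|J|\ge2$. Fix $Y\in\Omega'_{n_0}$. Following the device of [9], we expand around this matrix point:

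$$R_j=Y_j\otimes I_\ell+\sum_{a,a'=1}^{n_0}E_{aa'}\otimes X_{jaa'} .$$

Here $E_{aa'}$ are the matrix units, and the $X_{jaa'}$ have arbitrary order $\ell$. Let $\mathcal Q(R)=Q_0\otimes I+\sum Q_j\otimes R_j$ be a pencil with $\mathcal Q(Y)$ nonsingular. Denote by $[\mathcal Q]$ the tuple of the matrices $\mathcal Q(Y)^{-1}(Q_j\otimes E_{aa'})$. Then

$$\Delta_{[\mathcal Q]}(X)=\frac{\det\mathcal Q(R)}{(\det\mathcal Q(Y))^{\ell}}. \tag{10}$$

*Step 1: a determinantal formula for $h$.* Over $\mathbb C(\lambda)$, formulas (9) and (10) give

$$\Delta_{[\mathcal P]}(X)=\frac{h(\lambda,R)}{h(\lambda,Y)^\ell}\prod_{j\in J}\Delta_{[R_j]}(X)^{k_j}.$$

By Lemma 3.4, the first factor is a polynomial in the entries of $X$. The tuple $[R_j]$ spans the full matrix algebra of order $n_0$, so it is nonzero and irreducible.

Replace $[\mathcal P]$ by the direct sum of its composition factors. If $j\in J$ and $k_j>0$, Lemma 3.1(b) shows that $[R_j]$ is one of them. Delete it, cancel one factor $\Delta_{[R_j]}$, and repeat. We end with a direct sum $U$ of irreducible tuples such that

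$$\Delta_U(X)=\frac{h(\lambda,R)}{h(\lambda,Y)^\ell}\qquad\text{for all }\ell\text{ and }X. \tag{11}$$

Since $h(1,Y)\ne0$, Lemma 3.2 applies. We may therefore assume that $U=U(\lambda)$ has entries in $\mathcal O$. Then (11) also holds at $\lambda=1$.

*Step 2: a composition factor of $U(1)$.* With $\mathbf 1=(1,\dots,1)^T$ and $c=(c_1,\dots,c_d)^T$, define

$$\Lambda(R)=\operatorname{diag}(R_1,\dots,R_d)-s^{-1}\mathbf 1c^T\otimes I .$$

On $\Omega_n$ we have

$$\det\Lambda(R)=\det\Big(I-s^{-1}\sum_jc_jR_j^{-1}\Big)\prod_j\det R_j=\det(-s^{-1}\mathscr A)\prod_j\det R_j .$$

By Lemma 3.3, $\Lambda$ is nonsingular on every $\Omega_n'$, and in particular at $Y$.

The tuple $[\Lambda]$ is irreducible. Indeed, a sum of its members equals $\Lambda(Y)^{-1}$. So the algebra that it generates contains $\Lambda(Y)$, and hence all matrices $E_{jj}\otimes E_{aa'}$. All off-diagonal blocks of $\Lambda(Y)$ are nonzero multiples of $I$. The algebra is therefore the full matrix algebra of order $dn_0$.

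Let $U'$ be the direct sum of $U(1)$, all tuples $[R_j]$, and the tuples $[I+(\alpha-1)R_j]$ of all solves. Suppose that $\Delta_{[\Lambda]}(X)=0$ for a complex tuple $X$. Then $R\notin\Omega'_{n_0\ell}$, so either $R\notin\Omega_{n_0\ell}$ or $h(1,R)=0$. In both cases $\Delta_{U'}(X)=0$.

By Lemma 3.1(b), $[\Lambda]$ is a composition factor of $U'$. The summands other than $U(1)$ have order $n_0<dn_0$. Hence $[\Lambda]$ is a composition factor of $U(1)$.

*Step 3: evaluation at infinite terms.* Let $R^0_j=0$ for $j\in J$ and $R^0_j=Y_j$ for $j\notin J$. This point corresponds to $\ell=1$ and a tuple of scalars $X^0$. Put

$$\Phi(\lambda)=I+\sum_\iota X^0_\iota U_\iota(\lambda).$$

By Step 2, $\Phi(1)$ is similar to a block triangular matrix that has $\Lambda(Y)^{-1}\Lambda(R^0)$ as a diagonal block. The block rows of $\Lambda(R^0)$ with indices in $J$ are equal. So this diagonal block has nullity at least $(|J|-1)n_0$.

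Restriction to an invariant subspace cannot enlarge the kernel, and passage to a quotient cannot enlarge the cokernel. Thus $\Phi(1)$ also has nullity at least $(|J|-1)n_0$. As $\Phi$ is holomorphic at $1$, its determinant vanishes there at least to this order.

By (11), $\det\Phi(\lambda)=h(\lambda,R^0)/h(\lambda,Y)$. Each factor of $q$ involves only one $R_j$. At $R^0$ it equals $1$ if $j\in J$, and it is nonzero if $j\notin J$ because $Y\in\Omega_{n_0}$. Hence $h(\lambda,R^0)$ has the nonzero leading coefficient $q(R^0)$ and degree $(m-e)n_0$. It follows that

$$(|J|-1)n_0\le(m-e)n_0\le mn_0 .$$

Thus $|J|\le m+1$. □

### 3.4 Consequences

**Corollary 3.1** *For every $d\ge2$ and all coefficients $c_1,\dots,c_d$, the least number of vectors of an unconditionally convergent termwise iteration for (1) is $d-1$.*

*Proof* Unconditional convergence gives $\rho(L)\le1$ whenever $\mathscr A$ is nonsingular, and by continuity for all SPD tuples. The iteration is thus robust in all $d$ terms, so $m\ge d-1$. Method 2.2 attains this number. □

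The next corollary concerns preconditioners, and assumes no convergence.

**Corollary 3.2** *Let $d\ge3$. Let $P$ be a fixed noncommutative polynomial in the $A_j$ and finitely many matrices $(\alpha I+A_j)^{-1}$ with $\alpha\notin(-\infty,0)$. If $P$ is nonsingular for at least one SPD tuple, then $\rho(P\mathscr A)$ is unbounded on the SPD tuples of some fixed order.*

*Proof* Consider the one-vector iteration with $L=I-P\mathscr A$, and take $\mathcal I_j=(0,\infty)$. After a small perturbation of the given tuple, $P\mathscr A$ is nonsingular. Hence $e=0$, and the conclusion of Lemma 3.3 is immediate from the definition of $\Omega_n'$. Convergence was used only in that lemma. So the iteration is robust in at most two terms. □

For $d=2$, by contrast, the eigenvalues of the VPMHSS-preconditioned matrix always lie in the disk $|\lambda-1|<1$ [17].

**Corollary 3.3** *Consider a splitting method for finding a zero of a sum of $d$ monotone operators. Let its iteration map on $(\mathbb R^n)^m$ and its solution map consist of finitely many resolvent evaluations, forward evaluations and real linear combinations, with constants independent of $n$ and of the operators. Suppose that, for all $n$ and all gradients of strongly convex quadratics, the iterates converge from every starting point to a point that the solution map sends to the zero. Then $m\ge d-1$, whether or not the method is frugal.*

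*Proof* Apply the method to the operators $x\mapsto A_1x-b$ and $x\mapsto A_jx$, $j\ge2$, and extend it complex-linearly. This gives a termwise iteration with $V=I$ and $c_j=1$ that converges for all SPD tuples. Theorem 3.1 applies, with all terms robust. □

**Remark 3.1** Noncommutativity and stationarity are both needed. If the $A_j$ commute, the one-vector iteration

$$x^+=x+(R_1\cdots R_d)^2\mathscr A^*(b-\mathscr Ax)$$

converges for every nonsingular $\mathscr A$. Its eigenvalues are $1-|\sum c_ja_j|^2/\prod(1+a_j)^2$, where $(a_1,\dots,a_d)$ runs over the joint eigenvalues. If the constants may depend on $k$, then $x_k=x_{k-1}+k^{-1}\mathscr A^*(b-\mathscr Ax_{k-1})$ converges for every nonsingular $\mathscr A$.

## 4 Examples

Both examples are worked out analytically. No numerical experiments are reported.

**Example 4.1** With $\alpha V=I$, the VPMHSS preconditioner is a multiple of $(I+A_1)(I+A_2)$. Its obvious extension to three terms is $F=(I+A_1)(I+A_2)(I+A_3)$. The matrix $F^{-1}\mathscr A$ is similar to

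$$R_2\big[c_1(I-R_1)R_3+c_2R_1A_2R_3+c_3R_1(I-R_3)\big].$$

Hence $L=I-\gamma F^{-1}\mathscr A$ is robust in the first and third terms. To see the failure in the second term, take

$$A_1=A_3=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad A_2=\begin{pmatrix}t&0\\0&1\end{pmatrix}.$$

Then

$$\operatorname{tr}(F^{-1}\mathscr A)=\frac{c_2}{64}\Big(\frac{9t+1}{t+1}+\frac{t+9}2\Big)+\frac{7(c_1+c_3)}{32}\Big(\frac1{t+1}+\frac12\Big),$$

so $\rho(L)\to\infty$ as $t\to\infty$ for every fixed $\gamma\ne0$. Corollary 3.2 shows that no longer formula can remove this defect for all SPD triples.

Method 2.1 removes it by carrying a second vector. For $c=(1,i,i)$, $V=I$ and $\alpha_2=\alpha_3=1$, formula (4) gives $\alpha_1=2$ and $\gamma_2=\gamma_3=1+i$. Theorem 2.1 then yields $\rho(L)\le\sqrt{1+t^2}/(1+t)<1$ for all $t\ge3$.

**Example 4.2** Consider (2) with general SPD matrices, so that the damping need not be proportional. The matrix $\mathscr A$ is nonsingular because $T$ is SPD. Corollary 3.1 gives Table 1.

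**Table 1** Least number of vectors of an unconditionally convergent termwise iteration for (2)

| Terms kept separate | Uses $\epsilon$ | Vectors | Attained by |
|---|---|---|---|
| $M,\ T$ | yes | 1 | Method 1.1 |
| $K,\ G,\ T$ | no | 2 | Method 2.2 |
| $K,\ G,\ C_V,\ C_H$ | no | 3 | Method 2.2 |

Knowing $\epsilon$ does not replace the assembly. Suppose that a termwise iteration for the four terms converges whenever $W+\epsilon T$ is SPD, for one fixed $\epsilon>0$. Take the interval $(0,1)$ for $\omega^2G$ and the interval $(2,3)$ for the other terms. Adding a positive semidefinite matrix to $K$, $C_V$ or $C_H$ keeps $W+\epsilon T$ positive definite. So the iteration is robust in three terms, and Theorem 3.1 gives $m\ge2$.

## 5 Conclusions

The replacement of a complex coefficient by its modulus, on which the VPMHSS method rests, extends to any number of terms whose coefficients lie in an open half-plane through the origin. The use of a single vector does not extend. For $d$ general SPD terms, an unconditionally convergent termwise iteration must carry $d-1$ vectors, and additional solves or products cannot lower this number.

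The lower bound concerns stationary complex-linear iterations that invert one shifted term at a time. It does not cover methods that use inner products or complex conjugation, or that solve with sums of several terms. We also leave open whether $d$ real solves and $d-1$ vectors can be achieved together for the coefficients of (2).
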